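\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\fine}{\mathsf{f}}
\newcommand{\coarse}{\mathsf{c}}
\newcommand{\one}{\mathbf{1}}

\title{Quantum Variance Reduction Provides Optimal Logarithmic Regret\\ in Episodic Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study episodic reinforcement learning with $S$ states, $A$ actions, horizon $H$ and $K$ episodes, where each step grants one call to a quantum oracle for the transition just taken. The best regret bound previously reported for this setting is $O(H^2S^2A\log^2(HSAK))$. We give an algorithm with expected regret $O\big(H^2SA(\log K+\log^2(HSA))\big)$, and we prove that every algorithm has regret $\Omega\big(H^2SA\log(K/(HSA))\big)$ on some instance. The minimax regret is therefore $\Theta(H^2SA\log K)$ as soon as $\log K\ge\log^2(HSA)$. The algorithm applies quantum mean estimation to a single reference value function per state-action pair, and uses a transition model only to correct the result. It avoids a second factor of $\log K$ by letting estimates fail with constant probability and trusting them less as they age.
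\end{abstract}

\section{Introduction}

Quantum computers can estimate a mean quadratically faster than classical sampling. In \textit{Reinforcement Learning} (RL), this changes the order of the regret. A classical agent loses order $\sqrt K$ reward over $K$ episodes of an unknown \textit{Markov Decision Process} (MDP), whereas \citet{ganguly} and \citet{zhong} obtained bounds polylogarithmic in $K$ for agents with quantum access to the transitions. The main theorem of \citet{ganguly} bounds the expected regret by
\begin{equation}\label{eq:old}
O\big(H^2S^2A\log^2(SAH^2K^2)\big).
\end{equation}

Two features of the method determine this rate. First, it learns every transition vector in $\ell_1$ norm, which costs a factor $S$. A classical agent avoids that cost by evaluating any value function on stored samples, but a quantum estimator must be told the function before it starts. Second, every estimate has to hold with probability $1-1/\mathrm{poly}(K)$, which costs $\log K$ at each of $\log K$ scales of accuracy. This leads to the question: \emph{what is the optimal regret of episodic RL with quantum transition oracles?}

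We answer it up to a universal constant and an additive term that does not depend on $K$. Our contributions are the following.
\begin{enumerate}
\item We propose Quantum Variance-Reduced Value Iteration (QVR-VI). It uses one oracle call per step, spends that call immediately and never reuses it.
\item We prove that its expected regret is $O\big(H^2SA(\log K+\log^2(2HSA))\big)$. This improves \eqref{eq:old} by a factor of order at least $S$ for all parameter values, and of order $S\log K$ for large $K$.
\item We prove a lower bound of $\Omega\big(H^2SA\log(2K/(HSA))\big)$. Hence, for large $K$, the dependence on all four parameters is optimal.
\end{enumerate}

Section~\ref{sec:background} reviews earlier work and the ideas we borrow. Section~\ref{sec:problem} fixes the model, and Section~\ref{sec:algorithm} describes the algorithm. Section~\ref{sec:results} states both theorems and proves the upper bound. Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:conclusion} lists what remains open.

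\section{Background and Related Work}\label{sec:background}

\textbf{Classical reinforcement learning:} The classical minimax regret is $\tilde\Theta(\sqrt{H^3SAK})$ \citep{azar,domingues,settling}, and \citet{zamir} recently removed the logarithmic factors for large $K$. We use several classical techniques:
\begin{itemize}
\item splitting a value function into a reference and a remainder \citep{sidford,advantage};
\item a variance bonus that keeps the Bellman update monotone \citep{mvp};
\item a union bound over the possible orders of updates, called profiles \citep{settling};
\item the distinction between known and unknown parts of the MDP \citep{rmax}.
\end{itemize}
Value estimates that are not always optimistic appear in \citet{lee} and \citet{zamir}, with mechanisms different from ours. Our way of paying for present errors with earlier exploration was suggested by the epoch analysis of \citet{falcon} for contextual bandits.

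\medskip\noindent
\textbf{Quantum mean estimation:} A unitary $U$ \emph{generates} a real random variable $Y$ if $Y$ is a known function of the outcome of measuring $U|0\rangle$. We rely on one external result, which sharpens the estimator of \citet{hamoudi}.

\begin{lemma}[{\citealp[Theorem 1.1]{ko}}]\label{lem:ko}
There is a quantum algorithm that, given $n\ge1$ and a unitary $U$ generating $Y$, makes $O(n)$ uses of $U$, $U^\dagger$ and their controlled versions, and outputs $\hat\mu$ with $\Pr\big[|\hat\mu-\E Y|>\sqrt{\Var(Y)}/n\big]\le1/3$.
\end{lemma}

\noindent
\textbf{Quantum reinforcement learning:} The closest results are \eqref{eq:old} and the bound $O\big(H^3S^2A\log K\,\log(S^2AH\log(K)/\delta)\big)$ of \citet{zhong}, which holds with probability $1-\delta$. The tabular algorithm of \citet{zhong} spends an episode on each quantum sample, which accounts for one factor of $H$; we follow the per-step accounting of \citet{ganguly}. \citet{zhong} conjecture that their dependence on $S$ and $H$ can be improved, and suggest that $S^2$ may be unavoidable for model-based methods.

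For quantum bandits, \citet{wan} obtained logarithmic regret and \citet{liu} determined the minimax rate. Our lower bound carries the argument of \citet{liu} over to MDPs.

A separate line of work assumes a generative model, which can be queried at any state \citep{wang,luo,doriguello}. In that setting, \citet{wang} already combined quantum mean estimation with variance reduction. \citet{ambainis} prove polylogarithmic regret when the agent also has generative phases that incur no regret. In our setting, an oracle call can be obtained only by visiting the state-action pair and incurring the regret of the visit.

\section{Problem Formulation}\label{sec:problem}

The MDP has a state set $\cS$ of size $S$, an action set of size $A$, steps $h=0,\dots,H-1$, and a fixed initial state $s_0$. We call $x=(h,s,a)$ a \emph{triple}, and write $D=HSA$ for the number of triples. Each triple has a known reward $r(x)\in[0,1]$ and an unknown next-state distribution $P_x$. The optimal value functions are $V_h^*$ and $Q^*$, with $V_H^*=0$, and $\pi^*$ is a deterministic optimal policy. If $x_h^k$ is the triple visited at step $h$ of episode $k$, the regret is
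\[
\mathrm{Reg}(K)=\E\sum_{k=1}^K\Big(V_0^*(s_0)-\sum_{h=0}^{H-1}r(x_h^k)\Big).
\]

As in \citet{ganguly}, a visit to $x$ reveals a classical next state drawn from $P_x$. It also gives access to $S$ one-qubit unitaries satisfying
\[
U_{x,s'}|0\rangle=\sqrt{1-P_x(s')}\,|0\rangle+\sqrt{P_x(s')}\,|1\rangle,\qquad s'\in\cS .
\]
Each visit grants one \emph{call}, meaning one use of each $U_{x,s'}$, possibly inverted or controlled. The agent may keep quantum registers between episodes. Both theorems also hold if a call is instead a single use of a next-state oracle $|0\rangle\mapsto\sum_{s'}\sqrt{P_x(s')}|s'\rangle$, which is the oracle of \citet{zhong}.

\citet{ganguly} feed all past quantum samples to their estimator again in every episode. Since measurement consumes quantum data, we count each call only once. This makes the upper bound stronger, and it is the rule under which the lower bound is proved.

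For a distribution $p$ and a function $g$ on $\cS$, we write $pg$ for the mean and $\Var_p(g)$ for the variance. We write $u_+=\max\{u,0\}$, and $\log$ is to base $2$.

Let $R\in[0,1]^\cS$. One call generates $Y=\sum_{s'}R(s')B_{s'}$, where the $B_{s'}$ are independent Bernoulli variables with means $P_x(s')$. With the next-state oracle, take $Y=R(s')$ for $s'\sim P_x$. In both cases $\E Y=P_xR$ and $\Var(Y)\le P_x(R^2)$. Taking the median of repeated runs of Lemma~\ref{lem:ko} gives the following routine. For a universal integer $c_*\ge1$, any $\alpha\in(0,1]$ and any $u\ge1$, the routine $\mathtt{Est}(x,R,\alpha,u)$ uses at most $c_*u/\alpha$ calls and satisfies
\begin{equation}\label{eq:est}
\Pr\Big[\,|\mathtt{Est}(x,R,\alpha,u)-P_xR|>\alpha\sqrt{P_x(R^2)}\,\Big]\le2^{-u}.
\end{equation}

\section{Algorithmic Framework}\label{sec:algorithm}

In the algorithm and its analysis, \emph{rewards are divided by $2H$}, so that $0\le V^*,Q^*\le1/2$.

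The algorithm is built on the identity $P_xV=P_xR+P_x(V-R)$, where the \emph{reference} $R$ is an earlier value estimate. The first term is one number, which we estimate quantumly. The second term has small variance on average, and we evaluate it with a transition model. A quantum estimate of $P_x$ serves as this model once $x$ has been visited often enough. Before then we use classical samples.

The parameters, which we have not optimized, are
\begin{gather*}
L=\lceil\log(2DK)\rceil,\quad N_0=256c_*^2S^3L^2,\quad J=\lceil\log(DN_0)\rceil,\quad\theta=2^{-J},\quad\eta=2^{-10},\\
\lambda_i=1+(4J-i)_+,\qquad n_j=2^{18}c_*\,2^j\lambda_j,\qquad w_{ij}=\lambda_i+\dots+\lambda_j .
\end{gather*}

\noindent
\textbf{Modes and nodes.} Let $N_x^k$ count the visits to $x$ before episode $k$. The triple is \emph{known} in episode $k$ if $N_x^k\ge N_0$, and \emph{unknown} otherwise. Each episode starts in \emph{fine} mode $\fine$. At the first unknown triple it switches to \emph{coarse} mode $\coarse$, and it stays there until the episode ends.

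A \emph{node} is a pair $y=(x,m)$ of a triple and a mode. Playing $x$ in mode $m$ visits the node
\[
y^k(x,m)=\begin{cases}(x,\fine)&\text{if $m=\fine$ and $x$ is known in episode $k$},\\(x,\coarse)&\text{otherwise},\end{cases}
\]
and the episode continues in the mode of that node. Calls from odd-numbered visits to a node go to the model routine of its triple. Calls from even-numbered visits go to the node's current stage. Both are defined below, and every computation has its own registers.

\medskip\noindent
\textbf{Model routine.} Each triple $x$ runs rounds $t=0,1,\dots$ in order. Round $t$ sets $\alpha_t=2^{-t}/\sqrt S$ and computes $\tilde p(s')=\mathtt{Est}(x,\one_{s'},\alpha_t,2L)$ for every $s'$. It outputs a distribution $p$ with $|p(s')-\tilde p(s')|\le\alpha_t\sqrt{p(s')}$ for all $s'$, or an arbitrary distribution if none exists.

For known $x$, let $\tilde P_x^k$ be the output of round $t=\lceil\frac12\log N\rceil$, where $N=N_x^k$. This round has finished: the routine has received at least $N/2$ calls, and rounds $0,\dots,t$ need at most $4c_*LS^{3/2}2^t\le\frac12\sqrt{N_0N}\le N/2$.

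\medskip\noindent
\textbf{Reference routine.} The routine $\mathtt{MultiEst}(x,R,j)$ combines estimates of several accuracies, in the manner of \citet{lepski} and \citet{devroye}. Set $\nu_0=0$. For $i=1,\dots,j$, compute $\mu_i=\mathtt{Est}(x,R,2^{-i},16w_{ij})$, and let $\nu_i$ be the point of $[\nu_{i-1}-3\cdot2^{-i},\,\nu_{i-1}+3\cdot2^{-i}]$ nearest to $\mu_i$. The output is the point of $[0,1]\cap2^{-j}\mathbb Z$ nearest to $\nu_j$.

\medskip\noindent
\textbf{Levels and stages.} Each node $y=(x,m)$ has a \emph{level}, initially $0$, and a \emph{pending reference}, initially the zero function. It always has one open \emph{stage}. For a node at step $h$, write $V_y^k=V^k_{h+1}(\cdot,m)$, with $V^k$ as in \eqref{eq:vi} below.

A stage $\sigma$ opened at the start of episode $k_\sigma$ at level $i$ has \emph{target} $j_\sigma=i+1$. It takes the pending reference as $R_\sigma$ and runs $\mathtt{MultiEst}(x,R_\sigma,j_\sigma)$, whose output we call $\hat\mu_\sigma$. It also forms the empirical distribution $\hat P_\sigma$ of the next states seen in its $n_{j_\sigma}$ visits. At the start of a later episode $k$, it can close in one of two ways.
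\begin{itemize}
\item It \emph{completes} if it has had $n_{j_\sigma}$ visits. The level rises to $j_\sigma$, and $(\hat\mu_\sigma,R_\sigma,\hat P_\sigma)$ becomes the node's \emph{record}. The pending reference becomes $V_y^{k'}$, where $k'$ is drawn uniformly from the episodes of those visits.
\item Otherwise it \emph{expires} if $k=2^{\lambda_i}k_\sigma$. Its work is discarded, the old record is kept, and the level falls to $(i-1)_+$.
\end{itemize}
In either case a new stage opens at episode $k$.

\medskip\noindent
\textbf{Value iteration.} Suppose that in episode $k$ the node $y=(x,m)$ has level $i\ge1$ and holds the record of stage $\sigma$. Define
\begin{equation}\label{eq:backup}
\Phi_y^k(V)=\hat\mu_\sigma+p(V-R_\sigma)+\eta\Var_p(V-R_\sigma)+b,
\qquad
(p,b)=\begin{cases}\big(\hat P_\sigma,\ 7\cdot2^{-i}\big)&m=\coarse,\\[2pt]\big(\tilde P_x^k,\ 7\cdot2^{-i}+\frac{2}{\eta N_x^k}\big)&m=\fine.\end{cases}
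\end{equation}
The fine node of an unknown triple has never been visited and has level $0$, so this is well defined. Starting from $V_H^k=0$, compute backwards
\begin{equation}\label{eq:vi}
\begin{aligned}
Q^k(y)&=\begin{cases}1&\text{at level }0,\\ r(x)+\Phi_y^k(V_y^k),\text{ clipped to }[0,1]&\text{otherwise},\end{cases}\\
V_h^k(s,m)&=\max_aQ^k\big(y^k((h,s,a),m)\big).
\end{aligned}
\end{equation}

\begin{algorithm}[h]
\caption{QVR-VI}\label{alg}
\begin{algorithmic}[1]
\State Open a stage at level $0$ at every node, with $k_\sigma=1$.
\For{$k=1,\dots,K$}
\State Close every stage that completes or expires, and open its successor.
\State Compute $Q^k$ and $V^k$ from \eqref{eq:backup} and \eqref{eq:vi}.
\State Starting from $(s_0,\fine)$, play at each step an action attaining the maximum in \eqref{eq:vi}.
\State At each visit, record the next state and pass the call to the appropriate routine.
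\EndFor
\end{algorithmic}
\end{algorithm}

The policy of each episode is deterministic and has one bit of memory, namely the mode.

\section{Regret Results for the Proposed Algorithm}\label{sec:results}

\subsection{Main Results: Matching Regret Bounds}

Both theorems are stated for the original rewards in $[0,1]$.

\begin{theorem}\label{thm:upper}
There is a universal constant $C$ such that, for every MDP and every $K\ge1$, QVR-VI satisfies
\[
\mathrm{Reg}(K)\le C\,H^2SA\,\big(\log K+\log^2(2HSA)\big).
\]
\end{theorem}

\begin{theorem}\label{thm:lower}
There is a universal constant $c>0$ such that, for $S\ge3$, $A\ge2$, $H\ge3$, $K\ge HSA$ and every algorithm, some MDP with suitable oracles has
\[
\mathrm{Reg}(K)\ge c\,H^2SA\,\log\frac{2K}{HSA}.
\]
This holds even if the algorithm may save calls for later episodes.
\end{theorem}

For such $S$, $A$ and $H$, the minimax regret is thus $\Theta(H^2SA\log K)$ whenever $\log K\ge\log^2(HSA)$.

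The proof of Theorem~\ref{thm:upper} has four ingredients: error bounds for the estimators (Section~\ref{sec:errors}), a count of the stages (Section~\ref{sec:count}), optimism on average (Section~\ref{sec:optimism}), and control of the reuse of classical samples (Section~\ref{sec:reuse}). Section~\ref{sec:proof} combines them.

\medskip\noindent
\textbf{Conventions.} For every node and every $t\ge1$, we draw in advance an independent i.i.d.\ sequence of next states, which the $t$-th stage of that node reads in order. This does not change the law of the process. We define $\hat\mu_\sigma$ and $\hat P_\sigma$ for \emph{every} opened stage, as the outputs it would give if it ran to the end. The history at the opening of $\sigma$ determines $k_\sigma$, $j_\sigma$ and $R_\sigma$. Given that history, $\hat\mu_\sigma$ is a fresh run of $\mathtt{MultiEst}$, and $\hat P_\sigma$ comes from fresh samples.

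Put
\[
\xi_\sigma=\hat\mu_\sigma-P_xR_\sigma,\qquad\Gamma_x(p,g)=(p-P_x)g+\eta\Var_p(g).
\]
Then \eqref{eq:backup} reads
\begin{equation}\label{eq:split}
\Phi_y^k(V)-P_xV=\xi_\sigma+\Gamma_x(p,V-R_\sigma)+b .
\end{equation}
Note that $J\ge8$. Since $\lambda_j\le\lambda_{j-d}\le\lambda_j+d\le2^d\lambda_j$ for $0\le d\le j$, we have
\begin{equation}\label{eq:facts}
\lambda_j+j-i\le w_{ij}\le2^{j-i+1}\lambda_j,\qquad\sum_{t=0}^j2^t\lambda_t\le4\cdot2^j\lambda_j,\qquad n_j\le n_{j+1}\le2n_j .
\end{equation}
Also $\lambda_j\ge1$ and $\sum_{j\ge1}2^{-j-\lambda_j}=(4J+1)\theta^4/2$. Hence, for every integer $j_0$,
\begin{equation}\label{eq:tailsum}
\sum_{j\ge\max\{j_0,1\}}2^{-j-\lambda_j}\le\min\{2^{-j_0},\theta^2\}.
\end{equation}

\subsection{Reference and Transition Model Errors}\label{sec:errors}

\begin{lemma}\label{lem:multi}
$\mathtt{MultiEst}(x,R,j)$ uses at most $n_j/2$ calls, so it finishes within a completed stage. Its error $\xi$ satisfies, for $1\le i\le j$,
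\[
\Pr\big[|\xi|>5\cdot2^{-i}\big]\le2\cdot2^{-16w_{ij}},\qquad\E\big(|\xi|-5\cdot2^{-i}\big)_+\le20\cdot2^{-i-16w_{ij}} .
\]
In particular, $\E|\xi|\le6\cdot2^{-j}$.
\end{lemma}

\begin{proof}
By \eqref{eq:facts}, the number of calls is at most
\[
16c_*\sum_{i=1}^j2^iw_{ij}\le32c_*\sum_{t=1}^j2^t\lambda_t\le128c_*2^j\lambda_j\le n_j/2 .
\]
Say that run $t$ succeeds if $|\mu_t-P_xR|\le2^{-t}$. Suppose that runs $1,\dots,i$ succeed, where $0\le i\le j$. By induction, $\nu_t=\mu_t$ for $1\le t\le i$, and $|\nu_i-P_xR|\le2^{-i}$. The later moves total at most $3\cdot2^{-i}$, and the final rounding increases the error by at most $2^{-j}$. Hence $|\xi|\le5\cdot2^{-i}$.

So if $|\xi|>5\cdot2^{-i}$, there is a first failing run $t\le i$, and then $|\xi|\le10\cdot2^{-t}$. By \eqref{eq:est}, run $t$ fails with probability at most $2^{-16w_{tj}}\le2^{-16w_{ij}}2^{-16(i-t)}$. Summing over $t\le i$ gives both bounds. The last claim follows by taking $i=j$.
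\end{proof}

\begin{lemma}\label{lem:model}
(a) There is an event $\mathcal E$ of probability at least $1-1/(HK)$ on which, for every $k$, every known $x$ and all $g\in[-1,1]^\cS$,
\[
-\frac2{\eta N_x^k}\le\Gamma_x(\tilde P_x^k,g)\le3\eta\Var_{P_x}(g)+\frac2{\eta N_x^k}.
\]
(b) Let $\hat P$ be the empirical distribution of $n$ independent samples from $P_x$. For fixed $g\in[-1,1]^\cS$ and $\epsilon>0$,
\[
\E\exp\Big(\eta n\big[\Gamma_x(\hat P,g)-3\eta\Var_{P_x}(g)\big]\Big)\le1,\qquad\Pr\big[\Gamma_x(\hat P,g)<-\epsilon\big]\le e^{-\eta n\epsilon/5}.
\]
\end{lemma}

\begin{proof}
(a) Let $\mathcal E$ be the event that all estimates in the rounds $\lceil\frac12\log N\rceil$, $1\le N\le K$, meet the accuracy in \eqref{eq:est}. It fails with probability at most $DSK2^{-2L}\le1/(HK)$.

On $\mathcal E$, the distribution $P_x$ is feasible in each such round $t$. The output $p$ therefore satisfies $|p-P_x|\le\alpha_t(\sqrt p+\sqrt{P_x})$ coordinatewise, which gives $|\sqrt p-\sqrt{P_x}|\le\alpha_t$. With $N=N_x^k$, it follows that
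\[
\Big\|\sqrt{\tilde P_x^k}-\sqrt{P_x}\Big\|_2^2\le4^{-t}\le1/N .
\]
Let $(p,p')$ be the pair $(P_x,\tilde P_x^k)$ in either order. Put $u=\sqrt{p'}-\sqrt p$ and $\bar g=g-pg$, so that $|\bar g|\le2$. We have $p'-p=2u\sqrt p+u^2$ and $p'\le2p+2u^2$. By Cauchy--Schwarz,
\begin{align*}
|(p'-p)g|&=|(p'-p)\bar g|\le2\sqrt{\Var_p(g)/N}+2/N\le\eta\Var_p(g)+(\eta^{-1}+2)/N,\\
\Var_{p'}(g)&\le p'(\bar g^2)\le2\Var_p(g)+8/N .
\end{align*}
Taking $p=\tilde P_x^k$ gives the lower bound, and taking $p=P_x$ gives the upper bound.

(b) Let $\bar g=g-P_xg$, let $Y=\bar g(s')$ for $s'\sim P_x$, and let $v=\E Y^2$. Since $e^u\le1+u+u^2$ for $|u|\le1$,
\[
\E e^{\eta(Y+\eta Y^2)}\le1+\eta^2v+2\eta^2v\le e^{3\eta^2v},\qquad
\E e^{-\eta(2Y+\eta Y^2)/5}\le1-\frac{\eta^2v}5+\frac{5\eta^2v}{25}=1 .
\]
The first claim follows because $\Gamma_x(\hat P,g)\le\hat P(\bar g+\eta\bar g^2)$.

For the second, suppose that $\Gamma_x(\hat P,g)<0$. Then $\hat P\bar g<0$, so $\eta(\hat P\bar g)^2\le-\hat P\bar g$, and hence $\Gamma_x(\hat P,g)\ge\hat P(2\bar g+\eta\bar g^2)$. Now apply Markov's inequality to $\exp\big(-\eta n\hat P(2\bar g+\eta\bar g^2)/5\big)$.
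\end{proof}

\noindent
\textbf{Interpretation of Lemma~\ref{lem:model}:} Apart from a small multiple of the variance, both models have error of order one over the number of visits, with no factor $S$. The quantum model has this property for all $g$ at once. The classical model has it only for a fixed $g$, which Section~\ref{sec:reuse} deals with.

\subsection{Stage Summation Bounds}\label{sec:count}

\begin{lemma}\label{lem:count}
The following statements hold on every run.
\begin{enumerate}
\item[(a)] The stages of any one node satisfy $\sum_\sigma\lambda_{j_\sigma}\le4L+9J^2$.
\item[(b)] The record of a stage $\sigma$ with target $j$ is used in at most $6n_j$ visits at positive levels. It is held at level $i\ge1$ only in episodes $k<2^{3w_{ij}}k_\sigma$.
\item[(c)] Coarse nodes have level at most $J$. Together they have at most $M=\lfloor D(J+1+L/J)\rfloor$ stages, and $M\le2^J$.
\end{enumerate}
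\end{lemma}

\begin{proof}
(a) An expiry at level $i$ multiplies the opening time by $2^{\lambda_i}$. The values $\lambda_i$ at the expiries of a node therefore sum to at most $\log K\le L$. Since $\lambda_{i+1}\le\lambda_i$, expired stages contribute at most $L$.

Between two completions with the same target $j$ there is an expiry at level $j$. Repeated completions therefore contribute at most $L$ as well.

Reaching level $j$ takes at least $n_j\ge2^j$ visits, so levels never exceed $L$. First completions thus contribute at most $\sum_{j=1}^L\lambda_j\le L+8J^2$. The last, unfinished stage contributes at most $4J\le J^2$.

(b) Until the next completion, the node passes through the levels $j,j-1,\dots,1$, with at most one stage at each. By \eqref{eq:facts}, these stages contain at most $\sum_{t=2}^{j+1}n_t\le6n_j$ visits. A stage at level $t$ closes by $2^{\lambda_t}$ times its opening time. So the stage at level $i$ closes by episode $2^{\lambda_{j-1}+w_{ij}}k_\sigma$, and $\lambda_{j-1}\le2\lambda_j\le2w_{ij}$.

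(c) Every episode that enters coarse mode visits an unknown triple. There are thus at most $DN_0\le2^J$ such episodes, which bounds coarse levels by $J$. At these levels $\lambda_i\ge3J$. A coarse node therefore has at most $L/(3J)$ expiries, at most $J+L/(3J)$ completions, and one unfinished stage. Finally, $J\le L+\log N_0$ gives $J+1+L/J\le2L+1+\log N_0\le N_0$, so $M\le DN_0\le2^J$.
\end{proof}

\subsection{Optimism of QVR-VI on Average}\label{sec:optimism}

\begin{lemma}\label{lem:optimism}
The quantity $G=\E\sum_{k=1}^K\big(V_0^*(s_0)-V_0^k(s_0,\fine)\big)$ is at most $H+1$.
\end{lemma}

\begin{proof}
Call a coarse stage $\sigma$ of a triple $x$ at step $h$ \emph{invalid at level $i$} if
\[
|\xi_\sigma|>5\cdot2^{-i}\qquad\text{or}\qquad\Gamma_x(\hat P_\sigma,V_{h+1}^*-R_\sigma)<-2^{-i}.
\]
Let $F^k$ be the event that, in episode $k$, some coarse node of positive level holds a record that is invalid at that level.

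For a triple $x$, let $i$ be the level of its \emph{fine} node in episode $k$, and let $\sigma$ be the stage whose record that node holds. Define
\[
\beta_x^k=\min\{2^{-i},\theta^2\},\qquad z_x^k=\big(|\xi_\sigma|-5\cdot2^{-i}\big)_+,\qquad\chi_x^k=\one\{x\text{ is unknown in episode }k\}\,\one_{F^k},
\]
with $z_x^k=0$ if $i=0$. Put $\psi_x^k=\beta_x^k-z_x^k-\chi_x^k$.

\medskip\noindent
\emph{Step 1: coarse nodes.} Each $\Phi_y^k$ is nondecreasing on $[0,1]^\cS$. Indeed, with $g=V-R_\sigma$, its derivative in $V(s')$ is $p(s')\big(1+2\eta(g(s')-pg)\big)\ge0$.

Outside $F^k$, equation \eqref{eq:split} gives $\Phi_y^k(V_{h+1}^*)\ge P_xV_{h+1}^*+2^{-i}$ at every coarse node of level $i\ge1$. Here $2^{-i}\ge\theta$ by Lemma~\ref{lem:count}(c). Since $Q^*+\theta\le1$, backward induction and monotonicity give
\begin{equation}\label{eq:coarseopt}
Q^k(x,\coarse)\ge Q^*(x)+\theta\qquad\text{for all $x$, outside }F^k .
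\end{equation}

\noindent
\emph{Step 2: a lower bound along the optimal policy.} Fix $k$ and regard the numbers $\psi_x^k$ as rewards. Let $\phi_h(s)$ be the value of $\pi^*$ from $(h,s)$ for these rewards, under the true transitions. Then $\phi_h\le H\theta^2\le\theta\le1/2$. We claim that on $\mathcal E$,
\[
V_h^k(s,\fine)-V_h^*(s)\ge\phi_h(s)\qquad\text{for all }h,s .
\]
Both sides vanish at $h=H$. For the inductive step, let $x=(h,s,\pi_h^*(s))$.
\begin{itemize}
\item If $x$ is unknown and $F^k$ does not occur, the left side is at least $\theta$ by \eqref{eq:coarseopt}.
\item If $x$ is unknown and $F^k$ occurs, then $\phi_h(s)\le\theta-1\le-1/2$, while the left side is at least $-1/2$.
\item If $x$ is known and its fine node has level $0$, the left side is at least $1/2$.
\item Otherwise, \eqref{eq:split} and Lemma~\ref{lem:model}(a) give $\Phi_y^k(V_y^k)\ge P_xV_y^k+\beta_x^k-z_x^k$ for $y=(x,\fine)$. The left side is then at least $\min\{1/2,\ \psi_x^k+P_x\phi_{h+1}\}=\phi_h(s)$.
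\end{itemize}
This proves the claim. Outside $\mathcal E$, it fails by at most $1$. Let $d^*(x)$ be the probability that $\pi^*$ visits $x$. We obtain
\[
G\le K\Pr[\mathcal E^c]-\sum_xd^*(x)\,\E\sum_k\psi_x^k .
\]
Since $\sum_xd^*(x)=H$, it suffices to show that $\E\sum_k\psi_x^k\ge-1$ for every $x$. Fix $x$, and write $B=\sum_{k=1}^K\beta_x^k$.

\medskip\noindent
\emph{Step 3: errors of the fine node.} By Lemma~\ref{lem:count}(b), a stage $\sigma$ of $(x,\fine)$ with target $j$ contributes at most
\[
k_\sigma\sum_{i=1}^j2^{3w_{ij}}\big(|\xi_\sigma|-5\cdot2^{-i}\big)_+
\]
to $\sum_kz_x^k$. Condition on the history at its opening. By Lemma~\ref{lem:multi} and \eqref{eq:facts}, the expected contribution is at most
\[
20k_\sigma\sum_{i=1}^j2^{-i-13w_{ij}}\le40k_\sigma2^{-j-13\lambda_j}\le\tfrac1{64}k_\sigma2^{-j-\lambda_j}.
\]

Group the stages by the block $I_\ell=[2^\ell,2^{\ell+1})$ that contains $k_\sigma$. Successive expiry times of a node differ by a factor of at least $2$, so each block contains at most one expiry. This has two consequences for $\ell\ge1$. First, each target occurs at most twice among the stages opened in $I_\ell$. Second, if the node has level $i'$ in an episode $k'\in I_{\ell-1}$, then all those targets are at least $i'-1$. By \eqref{eq:tailsum},
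\[
\sum_{\sigma:\,k_\sigma\in I_\ell}k_\sigma2^{-j_\sigma-\lambda_{j_\sigma}}\le2^{\ell+1}\cdot2\min\{2^{1-i'},\theta^2\}\le2^{\ell+3}\beta_x^{k'} .
\]
Averaging over the $2^{\ell-1}$ choices of $k'$ bounds the left side by $16\sum_{k'\in I_{\ell-1}}\beta_x^{k'}$. The single stage opened in $I_0$ contributes at most $1$. Summing over the blocks with $2^\ell\le K$ gives
\begin{equation}\label{eq:z}
\E\sum_kz_x^k\le\tfrac1{64}\,(1+16\,\E B)\le1+\tfrac14\E B .
\end{equation}

\noindent
\emph{Step 4: coarse failures.} Let $\sigma$ be a stage of any coarse node, with target $j$. Then $j\le J+1$, so $\lambda_j\ge3J$. By \eqref{eq:facts}, $\eta n_j2^{-i}/5\ge16w_{ij}$. Given the history at its opening, Lemmas~\ref{lem:multi} and~\ref{lem:model}(b) show that $\sigma$ is invalid at level $i$ with probability at most $3\cdot2^{-16w_{ij}}$.

By Lemma~\ref{lem:count}(b), the conditional expected number of episodes in which $\sigma$ causes $F^k$ is therefore at most
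\[
3k_\sigma\sum_{i=1}^j2^{-13w_{ij}}\le6k_\sigma2^{-13\lambda_j}\le\tfrac12\theta^3k_\sigma .
\]
These episodes contribute to $\sum_k\chi_x^k$ only if $x$ is unknown in episode $k_\sigma$, an event determined at the opening. In that case $\beta_x^k=\theta^2$ for all $k\le k_\sigma$, so $k_\sigma\le B/\theta^2$. There are at most $M\le1/\theta$ coarse stages. Hence
\[
\E\sum_k\chi_x^k\le\tfrac12\theta^3\,\E\sum_{\sigma\text{ coarse}}k_\sigma\one\{x\text{ is unknown in episode }k_\sigma\}\le\tfrac12\E B .
\]
Together with \eqref{eq:z}, this gives $\E\sum_k\psi_x^k\ge\frac14\E B-1\ge-1$.
\end{proof}

\noindent
\textbf{Interpretation of Lemma~\ref{lem:optimism}:} Above level $4J$, an estimate is allowed to fail with constant probability. If a failure makes the agent avoid a node, the node's stages expire and its bonus grows until it covers the error. The expected loss is then smaller than the surplus the same node supplied in the preceding block of episodes. This replaces the union bound that produces the second factor of $\log K$ in \eqref{eq:old}.

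\subsection{Reuse of Classical Samples}\label{sec:reuse}

The functions on which $\hat P_\sigma$ is evaluated depend on $\hat P_\sigma$ through the agent's actions. We control this dependence by adapting the profile argument of \citet{settling}. For a completed stage $\sigma$ of a coarse node $y=(x,\coarse)$, define
\[
\zeta_\sigma=n_{j_\sigma}\max_{k\le K}\Big(\Gamma_x(\hat P_\sigma,V_y^k-R_\sigma)-3\eta\Var_{P_x}(V_y^k-R_\sigma)\Big)_+ .
\]

\begin{lemma}\label{lem:reuse}
Summing over completed coarse stages, $\E\sum_\sigma\zeta_\sigma\le6JM/\eta=O\big(D(L+J^2)\big)$.
\end{lemma}

\begin{proof}
List the closings of coarse stages in chronological order, breaking ties in a fixed way. There are at most $M$ of them. Let $V^{(t)}$ be the coarse value function that \eqref{eq:vi} gives after the first $t$ closings. Coarse values depend only on the levels and records of coarse nodes, so each $V^k(\cdot,\coarse)$ equals some $V^{(t)}$.

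The \emph{profile} of the run has one entry per closing. The entry names the node and says whether the stage expired or completed. For a completion at step $h$, it also gives $\hat\mu_\sigma\in[0,1]\cap2^{-J}\mathbb Z$, together with either an earlier index $t$ such that $R_\sigma=V_{h+1}^{(t)}$ or a symbol for $R_\sigma=0$. An entry has at most $D\big(1+(2^J+1)(M+1)\big)\le2^{3J+1}$ possible values. There are therefore at most $2^{4JM}$ lists of this form with length at most $M$.

Fix any such list $\Pi$. We do not condition on its being the profile of the run. The list determines all levels, and it determines which pre-drawn sequence and how many of its samples form each $\hat P_\sigma$. It thus defines functions $V^{(t),\Pi}$ and references $R_\sigma^\Pi$ in terms of the pre-drawn samples alone. By backward induction on $h$, all the functions $V_h^{(t),\Pi}$ depend only on samples at steps $\ge h$. Define $\zeta_\sigma^\Pi$ like $\zeta_\sigma$, using these functions and maximizing over $t$.

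Condition on the samples at steps greater than $h$. This fixes every $\zeta_\sigma^\Pi$ at those steps, as well as all test functions at step $h$. Distinct stages use distinct sequences, so the variables $\zeta_\sigma^\Pi$ at step $h$ are conditionally independent. Bounding the maximum by a sum and applying Lemma~\ref{lem:model}(b), each $\exp(\eta\zeta_\sigma^\Pi)$ has conditional mean at most $M+2\le2^{2J}$. Integrating out the steps $h=0,1,\dots,H-1$ in this order gives
\[
\E\exp\Big(\eta\sum_\sigma\zeta_\sigma^\Pi\Big)\le2^{2JM}.
\]
On every run, $\sum_\sigma\zeta_\sigma\le\max_\Pi\sum_\sigma\zeta_\sigma^\Pi$. By Jensen's inequality,
\[
\eta\,\E\sum_\sigma\zeta_\sigma\le\ln\sum_\Pi\E\exp\Big(\eta\sum_\sigma\zeta_\sigma^\Pi\Big)\le6JM .\qedhere
\]
\end{proof}

\noindent
\textbf{Interpretation of Lemma~\ref{lem:reuse}:} Each entry of the profile costs $O(J)$ in regret. That would be too much for the fine stages, of which there may be order $DL$. The algorithm has two modes so that fine stages never enter the profile.

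\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:proof}

Suppose that at step $h$ of episode $k$ the agent is in state $s$ and mode $m$, and visits the node $y$ of the triple $x$. Define
\begin{align*}
X_h^k&=V_h^k(s,m)-V_h^*(s),&\rho_h^k&=Q^k(y)-r(x)-P_xV_y^k,\\
\Delta_h^k&=V_h^*(s)-Q^*(x)\ge0,&v_h^k&=\Var_{P_x}(V_y^k-V_{h+1}^*),
\end{align*}
and put $X_H^k=0$. Let
\[
E=\E\sum_{k,h}(\rho_h^k)_+,\qquad W=\E\sum_{k,h}v_h^k .
\]
We first bound the regret and $W$ in terms of $E$, and then bound $E$ in terms of $W$.

\medskip\noindent
\emph{Regret and variance.} Given the past, $X_{h+1}^k$ has mean $\bar X_h^k=P_x(V_y^k-V_{h+1}^*)$ and variance $v_h^k$. The action is greedy, so $X_h^k-\bar X_h^k=\rho_h^k-\Delta_h^k$. Telescoping gives
\[
\E\sum_{k,h}(\rho_h^k-\Delta_h^k)=\E\sum_kX_0^k=-G .
\]
The regret is the expected sum of the gaps $\Delta_h^k$. Undoing the scaling of rewards,
\begin{equation}\label{eq:reg}
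\frac{\mathrm{Reg}(K)}{2H}=\E\sum_{k,h}\Delta_h^k\le E+G .
\end{equation}
Next we telescope the squares, using $|X_h^k|,|\bar X_h^k|\le1$ and $|u|=2u_+-u$:
\begin{equation}\label{eq:W}
W\le\E\sum_{k,h}\big((X_h^k)^2-(\bar X_h^k)^2\big)\le2\,\E\sum_{k,h}|\rho_h^k-\Delta_h^k|\le4E+2G .
\end{equation}

\noindent
\emph{Residuals.} We always have $\rho_h^k\le1$, so the event $\mathcal E^c$ contributes at most $1$ to $E$. On $\mathcal E$, consider a visit at level $i\ge1$ that uses the record of $\sigma$. Since $r(x)+P_xV_y^k\ge0$, the clipping in \eqref{eq:vi} gives $(\rho_h^k)_+\le(\Phi_y^k(V_y^k)-P_xV_y^k)_+$. By \eqref{eq:split}, Lemma~\ref{lem:model}(a) and the definition of $\zeta_\sigma$,
\begin{equation}\label{eq:rho}
(\rho_h^k)_+\le7\cdot2^{-i}+|\xi_\sigma|+3\eta\Var_{P_x}(V_y^k-R_\sigma)+\begin{cases}\zeta_\sigma/n_{j_\sigma}&y\text{ coarse},\\4/(\eta N_x^k)&y\text{ fine}.\end{cases}
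\end{equation}
At level $0$, the first term alone is an upper bound. We now sum over all visits.
\begin{itemize}
\item A stage with target $j$ has at most $n_j$ visits, all at level $j-1$. The first term contributes $O(\lambda_j)$ for this stage, and $O(D(L+J^2))$ in total by Lemma~\ref{lem:count}(a).
\item The record of a stage with target $j$ is used at most $6n_j$ times. Given the history at its opening, $6n_j|\xi_\sigma|$ has mean at most $36n_j2^{-j}=O(\lambda_j)$ by Lemma~\ref{lem:multi}. The expected total is again $O(D(L+J^2))$.
\item At coarse nodes, the last term sums to at most $6\sum_\sigma\zeta_\sigma$. This has mean $O(D(L+J^2))$ by Lemma~\ref{lem:reuse}.
\item At fine nodes, the last term sums to at most $(4D/\eta)\sum_{N=2}^K1/N=O(DL)$.
\end{itemize}

For the variance term, we use
\[
\Var_{P_x}(V_y^k-R_\sigma)\le2v_h^k+2\Var_{P_x}(R_\sigma-V_{h+1}^*).
\]
The first record of each node is used at most $6n_1=O(J)$ times, so these records contribute $O(DJ)$ to the second summand.

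Every other reference $R$ was drawn at the completion of some stage $\sigma'$, with target $j$ say. It enters at most one record, that of the node's next completed stage, whose target is at most $j+1$. It is therefore used at most $6n_{j+1}\le12n_j$ times. Given the history before the draw, $\Var_{P_x}(R-V_{h+1}^*)$ has mean equal to the average of $v_h^{k'}$ over the $n_j$ visits of $\sigma'$. Each visit belongs to only one stage. Summing over the visits at positive levels, we obtain
\[
\E\sum\Var_{P_x}(V_y^k-R_\sigma)\le2W+24W+O(DJ).
\]

\noindent
\emph{Conclusion.} Combining these bounds with \eqref{eq:W},
\[
E\le O\big(D(L+J^2)\big)+78\eta W\le O\big(D(L+J^2)\big)+312\eta E+156\eta G .
\]
We have $312\eta<1/2$, and $G\le H+1$ by Lemma~\ref{lem:optimism}. Hence $E=O(D(L+J^2))$, and \eqref{eq:reg} gives $\mathrm{Reg}(K)=O(HD(L+J^2))$.

Finally, $J=O(\log(2D)+\log L)$ and $\log^2L=O(L)$. Therefore $L+J^2=O(\log K+\log^2(2D))$, which proves the theorem. \qed

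\section{Proof of the Regret Lower Bound}\label{sec:lower}

We prove Theorem~\ref{thm:lower} with the original rewards in $[0,1]$. The construction uses waiting states as in \citet{domingues}. Following \citet{liu}, we compare one baseline with a range of alternatives and apply the polynomial method \citep{beals}.

\medskip\noindent
\textbf{Instances.} There are $S'=S-2\ge S/3$ waiting states, one of which is $s_0$, and two further states $s_+$ and $s_-$. Let $H'=\lfloor(H-1)/2\rfloor\ge H/4$, and number the actions $0,\dots,A-1$.
\begin{itemize}
\item At step $0$, every action leads to a uniformly random waiting state.
\item At steps $1\le h\le H'$ in a waiting state $s$, each action $a\ne0$ is an \emph{arm}. It leads to $s_+$ with probability $\sin^2\varphi_{h,s,a}$ and to $s_-$ otherwise.
\item At step $H'$ in a waiting state, action $0$ leads to $s_+$ or $s_-$ with equal probability.
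\item All other transitions are self-loops.
\end{itemize}
The reward is $1$ in $s_+$ at steps $h>H'$, and $0$ elsewhere. Reaching $s_+$ is thus worth $H-1-H'\ge H/4$. Each waiting state has $m=H'(A-1)\ge HA/8$ arms.

For an arm with angle $\varphi$, the unitaries $U_{x,s_+}$ and $U_{x,s_-}$ are rotations by $\varphi$ and $\pi/2-\varphi$, and the others are the identity. The next-state oracle is a fixed unitary taking $|0\rangle$ to $|s_-\rangle$, followed by a rotation by $\varphi$ in the plane of $|s_-\rangle$ and $|s_+\rangle$. The oracles of all other triples are fixed.

Put $T=K/S'\ge m$, $q=\lfloor\frac1{80}\log(T/m)\rfloor$ and $n=6q$. Let $\varphi_t=\pi/3+\pi t/(12n)$ for $t=0,\dots,2n$, with only $\varphi_0=\pi/3$ if $n=0$. These angles satisfy $\sin^2\varphi_t\ge3/4$.

We draw the arms of the different waiting states independently. With probability $1/2$, all arms of a state have angle $\pi/6$, and hence success probability $1/4$. Otherwise, one uniformly chosen arm has its angle changed to a uniformly chosen $\varphi_t$.

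Fix a waiting state $s$, and condition on the angles at the other states. Let $T_s$ count the episodes sent to $s$, and let $N_i$ count the plays of arm $i$ of $s$. The variable $T_s$ is binomial with mean $T\ge1$, so $\E T_s^2\le2T^2$. Write $\E_{i,\varphi}$ for expectation when arm $i$ has angle $\varphi$ and the other arms of $s$ have angle $\pi/6$. Write $\E_0=\E_{i,\pi/6}$ for the baseline.

In the baseline, each play of an arm loses $1/4$ in success probability. In an alternative, each episode at $s$ that does not play the changed arm loses at least $1/4$. The average regret incurred at $s$ is therefore at least
\begin{equation}\label{eq:bayes}
\frac H{32}\sum_{i=1}^m\Big(\E_0N_i+\frac1m\operatorname*{avg}_t\,\E_{i,\varphi_t}[T_s-N_i]\Big).
\end{equation}

\noindent
\textbf{A polynomial of low degree.} Let $F_i(\varphi)=\E_{i,\varphi}\big[T_s\one\{N_i\le q\}\big]$. We claim that $F_i$ is a trigonometric polynomial of degree at most $n$.

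Fix a classical transcript with $N_i\le q$, and follow the agent's unnormalized density matrix along it. Each classical transition of arm $i$ multiplies this matrix by $\sin^2\varphi$ or $\cos^2\varphi$. Each of the at most $q$ calls to the arm, whenever it is spent, conjugates the matrix by at most two unitaries whose entries have degree at most one. No other operation depends on $\varphi$. The trace thus has degree at most $6q$, and summing over transcripts proves the claim.

For $n\ge1$, apply Lagrange interpolation to $e^{\mathrm in\varphi}F_i(\varphi)$, which is a polynomial of degree at most $2n$ in $e^{\mathrm i\varphi}$. The points $z_t=e^{\mathrm i\varphi_t}$ satisfy $|z_t-z_u|\ge|t-u|/(6n)$. On the unit circle, the $t$-th basis polynomial therefore has modulus at most
\[
\frac{(12n)^{2n}}{t!\,(2n-t)!}\le\frac{(24n)^{2n}}{(2n)!}\le(12e)^{2n}.
\]
Since $F_i(\varphi_t)\ge0$ and $(2n+1)(12e)^{2n}\le2^{13n}$, we get
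\begin{equation}\label{eq:interp}
F_i(\pi/6)\le2^{78q}\operatorname*{avg}_tF_i(\varphi_t).
\end{equation}
This also holds for $n=0$, when $F_i$ is constant.

\medskip\noindent
\textbf{The cost of each arm.} We show that every summand in \eqref{eq:bayes} is at least $(q+1)/8$. Both of its terms are nonnegative, so we may assume $\E_0N_i<(q+1)/8$.

By Markov's inequality, $N_i>q$ then has baseline probability at most $1/8$. Cauchy--Schwarz gives $F_i(\pi/6)\ge T-\sqrt{2T^2/8}=T/2$. By \eqref{eq:interp} and $T\ge2^{80q}m$,
\[
\operatorname*{avg}_t\,\E_{i,\varphi_t}[T_s-N_i]\ge\operatorname*{avg}_tF_i(\varphi_t)-q\ge\frac{4^qm}2-q\ge\frac{m(q+1)}2 ,
\]
as required.

Summing over arms and waiting states, the regret averaged over the instances is at least $HS'm(q+1)/256$. Since $T/m\ge K/D$, we have $q+1\ge\max\{1,\frac1{80}\log(K/D)\}$. Some instance therefore has regret $\Omega\big(H^2SA\log(2K/D)\big)$. \qed

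\section{Conclusion and Future Work}\label{sec:conclusion}

With one quantum oracle call per step, episodic RL has minimax expected regret $\Theta(H^2SA\log K)$ once $\log K\ge\log^2(HSA)$. For $K$ between $HSA$ and this threshold, our bounds differ by a factor of at most $O(\log^2(HSA))$. We do not know whether the additive term in Theorem~\ref{thm:upper} is necessary.

Our guarantee concerns expected regret, and we have not determined the best high-probability bound. The algorithm also has large constants and keeps quantum registers coherent across episodes, and we have not evaluated it numerically. It would be useful to know how much of the gain survives when coherence time is limited.

\end{document}
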